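# For b ≤ 3, the optimal decay exponent of bounded solutions of the FISTA inclusion remains 2b/3 for nonconvex tame Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex function and a parameter $b\le 3$, the differential inclusion associated to FISTA decays like $t^{-2b/3}$, and the absolute value attains this rate. We show that the exponent does not depend on convexity. If $F:\mathbb R^n\to\mathbb R$ is locally Lipschitz and tame (for instance semialgebraic), the energy of every bounded solution tends to a critical value of $F$. For $b\le3$ the rate is $O(t^{-2b/3+\varepsilon})$ for every $\varepsilon>0$. For $b>3$ it is $o(t^{-2})$, and the solution has finite length and converges to a critical point. The exponent and the threshold for finite length are optimal, and tameness cannot be dropped.

## 1 Setting

Let $b>0$, and let $F:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial F$. This note concerns the inclusion
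$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad t\ge t_0>0. \tag{1}$$
A solution is a function $x\in W^{2,\infty}_{\rm loc}([t_0,+\infty);\mathbb R^n)$ that satisfies (1) almost everywhere. We do not assume uniqueness.

Since the work of Su, Boyd and Candès [18], (1) has been the standard continuous model of Nesterov's method [16] and of FISTA [6]. If $F$ is convex with a minimizer $x^*$ and $b\le3$, then
$$F(x(t))-F(x^*)=O\big(t^{-2b/3}\big), \tag{2}$$
see [3, 4, 1]. The note [20] shows that $F(x)=|x|$ attains this rate. For $b>3$ and convex differentiable $F$, the rate is $o(t^{-2})$ and the solution converges [2, 15].

The absolute value is extremal in two ways. It gives equality in the convexity inequality at the minimizer, and its kink is as sharp as a Lipschitz function allows. The proofs of (2) rest on the convexity inequality. We ask whether the exponent $2b/3$ is already forced by the Lipschitz property, with no convexity at all.

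The answer is yes for tame functions. We call $F$ *tame* if its restriction to every ball is definable in an o-minimal expansion of the real field [11]. Semialgebraic functions, real analytic functions and the usual losses of ReLU networks are tame. Our main result is the following.

**Theorem 1.** *Let $F$ be locally Lipschitz and tame, and let $x$ be a bounded solution of (1). Then $x$ has a cluster point $x^*$ with $0\in\partial F(x^*)$ such that*
$$W(t):=F(x(t))-F(x^*)+\tfrac12|\dot x(t)|^2$$
*is nonincreasing and tends to $0$. Moreover:*

1. *if $b\le3$, then $W(t)=O(t^{-2b/3+\varepsilon})$ for every $\varepsilon>0$;*
2. *if $b>3$, then $W(t)=o(t^{-2})$, $\int_{t_0}^{\infty}|\dot x|\,dt<+\infty$, and $x(t)\to x^*$.*

Every solution is bounded when $F$ is coercive. The point $x^*$ need not be a minimizer, so $W$ bounds $F(x(t))-F(x^*)$ only from above. With more regularity the exponent improves.

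**Theorem 2.** *Assume in addition that $F$ is differentiable and that $\nabla F$ is locally Hölder continuous of exponent $\gamma-1$, where $\gamma\in(1,2]$. Then Theorem 1 holds with the threshold $3$ replaced by $1+\frac2\gamma$ and the exponent $\frac{2b}3$ replaced by $\frac{2b\gamma}{\gamma+2}$.*

The functions $|x|^\gamma$, $1\le\gamma\le2$, show that these exponents cannot be increased, and that the thresholds for finite length cannot be lowered (Remark 1). Tameness cannot be removed, however large $b$ is.

**Proposition 1.** *Let $b>0$ and $0<\delta<\min(2,2b)$. There exist $F\in C^1(\mathbb R^2)$, vanishing on the unit circle, and a bounded solution of (1) whose cluster set is this circle, such that $F(x(t))\sim ct^{-\delta}$ with $c>0$.*

The method also gives convergence for the nonsmooth heavy ball system.

**Proposition 2.** *Let $F$ be locally Lipschitz and tame, and let $\beta>0$. Every bounded solution of $\ddot x+\beta\dot x+\partial F(x)\ni0$ has finite length and converges to a critical point of $F$.*

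The exponent $\frac{2b\gamma}{\gamma+2}$ was obtained in [4, 5] from the flatness inequality $F(y)-F(x^*)\le\frac1\gamma\langle\nabla F(y),y-x^*\rangle$ at a global minimizer, which goes back to [9]. The recent work [21] allows controlled violations of the convexity inequality at a global minimizer. Theorems 1 and 2 assume no inequality of this kind.

Without such an inequality, Cabot, Engler and Gadat [9] studied the damping $b/t$ for smooth functions with finitely many critical points, and in dimension one. The convergence theorems based on the Kurdyka–Łojasiewicz inequality use a smooth potential and a stronger damping: constant in [7], bounded below in [8], slowly vanishing in [13]. We know of no earlier decay or convergence theorem for (1) that covers general nonsmooth nonconvex tame functions.

The proofs of (2) multiply (1) by $x(t)-x^*$. We construct a substitute $V(t)$ with the same two properties, up to small errors: $\langle V,z\rangle\ge F(x)-F(x^*)$ for $z\in\partial F(x)$, and $\|\dot V\|_{L^2}\le\|\dot x\|_{L^2}$. Tameness provides values of $V$ at finitely many points, by differentiating definable curves in the spirit of Kurdyka [14]. A theorem of Fefferman and Shvartsman [12] extends them, but it loses a constant factor, which would spoil the exponent. We therefore apply it separately on $M$ ranges of scales, in such a way that the errors have size $1/M$ and are orthogonal in $L^2$.

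Section 2 contains this construction. Section 3 proves the two theorems, and Section 4 the two propositions.

## 2 Preliminaries

In this section $F$ is locally Lipschitz and tame, $x$ is a bounded solution of (1), and $K$ is a closed ball containing its range. We write $z(t)=-\ddot x(t)-\frac bt\dot x(t)$, and $L$ denotes a bound for the subgradients of $F$ on $K$.

We treat both theorems at once by setting $\gamma=1$ for Theorem 1. In all cases there is a constant $H$ such that
$$|z-z'|\le H|y-y'|^{\gamma-1}\qquad\text{for } y,y'\in K,\ z\in\partial F(y),\ z'\in\partial F(y'), \tag{3}$$
with $0^0=1$. We use the following known results.

**Chain rule** [10, Theorem 5.8]. If $y$ is a locally absolutely continuous curve, then for almost every $t$
$$(F\circ y)'(t)=\langle z,y'(t)\rangle\qquad\text{for all } z\in\partial F(y(t)). \tag{4}$$

**O-minimality** [11]. Sets and functions described by first order formulas in definable data are definable. This includes the graph of $\partial F$ over $K$, derivatives, suprema and rational powers. A definable subset of $(0,+\infty)$ either contains or misses some interval $(0,a)$. A definable real function on $(0,a)$ is $C^1$ and monotone near $0$, and so has a limit in $[-\infty,+\infty]$. A definable family of nonempty sets has a definable selection.

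**Finiteness principle** [12, Theorem 1.1]. There is a constant $\kappa=\kappa(n)$ with the following property. Let $\Phi$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space, and let $\lambda>0$. If the restriction of $\Phi$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $\Phi$ has a $\kappa\lambda$-Lipschitz selection.

**Lemma 1.** *The functions $\dot x$ and $\ddot x$ are bounded. There is a cluster point $x^*$ of $x$ with $0\in\partial F(x^*)$ for which $W(t)\to0$, and almost everywhere*
$$W'(t)=-\frac bt|\dot x(t)|^2. \tag{5}$$

*Proof.* By (4), the locally Lipschitz function $F(x)+\frac12|\dot x|^2$ has derivative $-\frac bt|\dot x|^2$. Since $F$ is bounded on $K$, the velocity is bounded and $\int|\dot x|^2\,dt/t<+\infty$. By (1), $\ddot x$ is bounded too.

Hence there are intervals $J_k=[t_k,t_k+1]$, with $t_k\to+\infty$, such that $\int_{J_k}|\dot x|^2\to0$. As $\dot x$ is Lipschitz, $\sup_{J_k}|\dot x|\to0$. Along a subsequence, $\sup_{J_k}|x-x^*|\to0$ for some $x^*$, and then $W(t_k)\to0$. Integrating (1) gives $\int_{J_k}z\to0$. Since $\partial F$ is upper semicontinuous with compact convex values, $0\in\partial F(x^*)$. ∎

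**Notations.** From now on $F(x^*)=0$. The letter $h\in(0,1)$ denotes an energy level, and
$$K_h:=\{y\in K:F(y)\le h\},\qquad w(t):=|\dot x(t)|+\sqrt h .$$
When a compact interval $I$ is given, $|I|$ is its length and $\|\cdot\|$ is the norm of $L^2(I)$. A *modulus* is a positive nondecreasing function $\omega$ on some interval $(0,h_0]$, $h_0<1$, such that $\int_0^{h_0}\omega(h)\,dh/h<+\infty$. It satisfies $\sum_{i\ge0}\omega(2^{-i}h_0)<+\infty$.

The next lemma is the only place where (3) is used.

**Lemma 2.** *There is a constant $C_0$ such that, for all $h\in(0,1)$ and all compact intervals $I\subset[t_0,+\infty)$ with $|I|\ge1$,*
$$\|\ddot x\|\le C_0\,h^{\frac12-\frac1\gamma}\,\|w\|. \tag{6}$$

*Proof.* Let $\theta=h^{1/\gamma-1/2}\le1$, and cut $I$ into intervals $J$ with $\theta\le|J|\le2\theta$. Put $D=\int_Jw$. Then $D\ge h^{1/\gamma}$, so $D^{\gamma-1}\le D\theta^{-2}$. By (3), the essential oscillation of $z$ on $J$ is at most $HD\theta^{-2}$.

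Let $\varphi$ be the symmetric tent function on $J$ with integral $1$. An integration by parts gives
$$\Big|\int_J\varphi z\Big|=\Big|\int_J\Big(\varphi'-\frac bt\varphi\Big)\dot x\Big|\le\Big(4+\frac{2b}{t_0}\Big)D\theta^{-2}.$$
Thus $|z|\le CD\theta^{-2}$ almost everywhere on $J$, with $C=H+4+2b/t_0$. Since $D^2\le2\theta\int_Jw^2$, we get $\int_J|z|^2\le4C^2\theta^{-2}\int_Jw^2$. It remains to sum over $J$ and to use $|\ddot x|\le|z|+bw/t_0$. ∎

Lemmas 3 to 5 and Proposition 3 do not involve the inclusion (1).

**Lemma 3.** *Let $y:(0,a)\to\mathbb R^n$ be definable.*

1. *If $y$ is bounded near $0$, then $|y'|$ is integrable near $0$ and $hy'(h)\to0$ as $h\to0$.*
2. *If $0\le s<s'$ are rational and $y(h)=O(h^s)$, then for all small $h$*
$$|hy'(h)-sy(h)|\le2(s'-s)\max\big(|y(h)|,h^{s'}\big).$$

*Proof.* In the first point the coordinates of $y$ are bounded and monotone near $0$, so $|y'|$ is integrable. The definable function $h|y'(h)|$ has a limit, which must then be $0$.

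For the second point, suppose first that $|y(h)|\le h^{s'}$ for all small $h$. The first point, applied to $h^{-s'}y$, gives $hy'=s'y+o(h^{s'})$, and the claim follows.

Otherwise $r:=|y|>h^{s'}$ for all small $h$. The function $hr'/r$ has a limit $\ell\in[-\infty,+\infty]$. By l'Hôpital's rule $\log r/\log h\to\ell$, so $\ell\in[s,s']$. The first point, applied to $y/r$, gives $hy'=\ell y+o(|y|)$, and the claim follows again. ∎

**Admissible maps.** Fix an integer $M\ge1$. For $0\le j\le M+1$ let $s_j=j/M$. Set $r_0=\operatorname{diam}K$, and $r_j=h^{s_j}$ for $j\ge1$.

Let $S\subset K_h$ be finite. A map $v:S\to\mathbb R^n$ is *admissible at level $h$* if it satisfies two conditions. First, for all $y\in S$ and $z\in\partial F(y)$,
$$\langle v(y),z\rangle\ge F(y)-\frac1M\big(|F(y)|+h\big). \tag{7}$$
Second, for all $0\le j\le M$ and all $y,y'\in S$ with $|y-y'|\le r_j$,
$$|v(y)-v(y')-s_j(y-y')|\le\frac2M\max\big(|y-y'|,r_{j+1}\big). \tag{8}$$
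So between the scales $r_{j+1}$ and $r_j$, the map $v$ is close to a homothety of ratio $s_j\le1$. The admissible maps on $S$ form a closed convex set, and a restriction of an admissible map is admissible.

**Lemma 4.** *For every integer $N\ge1$ there is a modulus $\omega_1$ on some $(0,h_0]$, with $\omega_1(h)\ge h^{1/M}$, such that for $h\le h_0$ every $S\subset K_h$ with at most $N$ points carries an admissible map bounded by $\omega_1(h)$.*

*Proof.* Fix $k\le N$. For a $k$-tuple $\mathbf y=(y_1,\dots,y_k)$ of distinct points of $K_h$, put
$$\mu(h,\mathbf y)=\min\Big(1,\ \inf_v\max_i|v(y_i)|\Big),$$
where $v$ runs over the admissible maps on these points and $\inf\emptyset=+\infty$. Let $\mu_k(h)$ be the supremum over all such tuples, or $0$ if there is none. These functions are definable.

We claim that $\mu_k(h)/h$ is integrable near $0$. We may assume that $\mu_k>0$ near $0$. Choose a definable family of tuples with $\mu(h,\mathbf y(h))\ge\mu_k(h)/2$, and define
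$$v(y_i(h)):=h\,y_i'(h).$$
We check that $v$ is admissible for almost every small $h$.

Given $i,l,j$, the condition $|y_i(h)-y_l(h)|\le r_j$ either holds for all small $h$ or fails for all small $h$. When it holds, Lemma 3 with $s=s_j$ and $s'=s_{j+1}$ gives (8).

Next let $f(h)=F(y_i(h))$, so that $f(h)\le h$. By (4), for almost every small $h$ we have $\langle hy_i'(h),z\rangle=hf'(h)$ for all $z\in\partial F(y_i(h))$. If $f(h)/h$ is bounded near $0$, Lemma 3 gives $hf'=f+o(h)$. Otherwise $f(h)/h\to-\infty$ as $h\to0$. Being monotone near $0$, this quotient is then increasing, which gives $hf'\ge f$. In both cases (7) holds.

Consequently $\mu_k(h)\le2h\sum_i|y_i'(h)|$ for almost every small $h$, and Lemma 3 proves the claim.

Set $\omega_1(h)=h^{1/M}+\sum_{k\le N}\mu_k(h)$. This function is positive and definable, and $\omega_1(h)/h$ is integrable near $0$. Hence it tends to $0$ and is nondecreasing near $0$. For small $h$ we have $\mu_k(h)<\omega_1(h)<1$ for all $k\le N$, which gives the conclusion. ∎

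We now select values that can be extended to many further points. This use of Helly's theorem is borrowed from the theory of finiteness principles, see [12, Section 3]. Put
$$m=2^n+1,\qquad k_{M+1}=1,\qquad k_j=m+(nm+1)k_{j+1}\quad(0\le j\le M),$$
and take $\omega_1$ from Lemma 4 with $N=1+(n+1)k_0$.

For $h\le h_0$ and $y\in K_h$, let $G_j(y)$ be the set of vectors $\xi$ with the following property: for every $S\subset K_h$ with at most $k_j$ points, there is an admissible map $v$ on $S\cup\{y\}$, bounded by $\omega_1(h)$, with $v(y)=\xi$. Each $G_j(y)$ is an intersection of compact convex sets, one for each $S$, and $G_j(y)\subset G_{j+1}(y)$.

**Lemma 5.** *The sets $G_j(y)$ are nonempty. Moreover, let $0\le j\le M$, let $S\subset K_h$ have at most $m$ points, and let $y_0\in S$ and $\xi\in G_j(y_0)$. Then there is an admissible map $v$ on $S$ such that $v(y_0)=\xi$ and $v(y)\in G_{j+1}(y)$ for all $y\in S$.*

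*Proof.* Any $n+1$ of the compact convex sets that define $G_0(y)$ involve at most $N$ points in total, so they intersect by Lemma 4. By Helly's theorem $G_0(y)\neq\emptyset$.

For $S'\subset K_h$ with at most $k_{j+1}$ points, consider the admissible maps on $S\cup S'$ that are bounded by $\omega_1(h)$ and equal $\xi$ at $y_0$. Their restrictions to $S$ form a compact convex set $C(S')$ in a space of dimension at most $nm$. Any $nm+1$ of these sets involve at most $k_j$ points in total, so they intersect because $\xi\in G_j(y_0)$. By Helly's theorem all the sets $C(S')$ have a common element, which is the required map. ∎

**Proposition 3.** *Let $\gamma\in[1,2]$, $C_0>0$ and $\eta\in(0,1)$. There is a modulus $\omega$ on some $(0,h_0]$, with $\omega(h)\ge\sqrt h$, that has the following property. Let $h\le h_0$, let $I$ be a compact interval with $\sqrt h\,|I|\ge\omega(h)$, and let $x:I\to K_h$ be any $W^{2,\infty}$ path satisfying (6). Then there is a Lipschitz map $V:I\to\mathbb R^n$ with $|V|\le\omega(h)$ such that*
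$$\langle V(t),z\rangle\ge F(x(t))-\eta\big(|F(x(t))|+h\big)\qquad\text{for all } t\in I,\ z\in\partial F(x(t)), \tag{9}$$
$$\|\dot V\|\le\frac1\gamma\|\dot x\|+\eta\|w\|. \tag{10}$$

*Proof.* Choose $M$ such that $(12\kappa+2)M^{-1/2}\le\eta/2$, and set $\omega(h)=M\omega_1(h)+\sqrt h$. We will decrease $h_0$ twice, independently of $I$ and of the path.

*Step 1: nested subdivisions.* Endow $I$ with the metric $\rho(t,t')=|\int_t^{t'}w|$, which dominates $|x(t)-x(t')|$. The $\rho$-length of $I$ is at least $\sqrt h\,|I|\ge r_1$.

Let $\mathcal T_0$ consist of the endpoints of $I$. By repeated bisection for $\rho$, we obtain subdivisions $\mathcal T_0\subset\mathcal T_1\subset\dots\subset\mathcal T_{M+1}$ such that, for $j\ge1$, the cells of $\mathcal T_j$ have $\rho$-length in $(r_j/2,r_j]$.

Let $x_j$ be the interpolant of $x$ at the nodes of $\mathcal T_j$ that is affine in $t$ on each cell. Let $P_j$ be the orthogonal projection of $L^2(I)$ that averages over the cells of $\mathcal T_j$. Then $\dot x_j=P_j\dot x$, and the projections $P_{j+1}-P_j$ have mutually orthogonal ranges.

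*Step 2: construction.* We build continuous maps $V_j$, affine on the cells of $\mathcal T_j$, such that
$$V_j(t)\in G_j(x(t))\qquad\text{for } t\in\mathcal T_j. \tag{11}$$
Choose any $V_0$ satisfying (11). Then $|\dot V_0|\le2\omega_1(h)/|I|\le2w/M$.

Suppose that $V_j$ has been built, with $j\le M$. Let $[c_0,c_1]$ be a cell of $\mathcal T_j$, and let $Q=[c_0,c_1]\cap\mathcal T_{j+1}$. For distinct $t,t'\in Q$,
$$|x(t)-x(t')|\le r_j,\qquad\max\big(|x(t)-x(t')|,r_{j+1}\big)\le2\rho(t,t'). \tag{12}$$
For $i\in\{0,1\}$, define $\Phi_i(c_i)=\{0\}$ and
$$\Phi_i(t)=G_{j+1}(x(t))-V_j(c_i)-s_j\big(x(t)-x(c_i)\big)\qquad\text{for } t\in Q\setminus\{c_i\}.$$

Let $Q'\subset Q$ have at most $2^n$ points. Lemma 5, with $S=x(Q'\cup\{c_i\})$, $y_0=x(c_i)$ and $\xi=V_j(c_i)$, provides a map $v$. By (8) and (12),
$$t\mapsto v(x(t))-V_j(c_i)-s_j\big(x(t)-x(c_i)\big)$$
is a $\frac4M$-Lipschitz selection of $\Phi_i$ on $(Q',\rho)$. The finiteness principle therefore gives a $\frac{4\kappa}M$-Lipschitz selection $u_i$ on $(Q,\rho)$. It satisfies $u_i(c_i)=0$ and
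$$V_j(c_i)+s_j\big(x(t)-x(c_i)\big)+u_i(t)\in G_{j+1}(x(t))\qquad\text{for all } t\in Q. \tag{13}$$

Let $\tau(t)=(t-c_0)/(c_1-c_0)$. Define $R_j=(1-\tau)u_0+\tau u_1$ on $Q$, and interpolate affinely between consecutive points of $Q$. Doing this in every cell gives a continuous map $R_j$ on $I$ that vanishes on $\mathcal T_j$. We set
$$V_{j+1}=V_j+s_j(x_{j+1}-x_j)+R_j. \tag{14}$$
For $t\in Q$, the vector $V_{j+1}(t)$ is the convex combination of the two vectors in (13) with weights $1-\tau(t)$ and $\tau(t)$. So (11) holds for $j+1$.

Finally let $V=V_{M+1}$. By (11), $|V|\le\omega_1(h)\le\omega(h)$.

*Step 3: proof of (9).* Let $t\in I$, and let $c$ be an endpoint of a cell of $\mathcal T_{M+1}$ containing $t$. By (11) there is an admissible map $v$ on $\{x(c),x(t)\}$ with $v(x(c))=V(c)$. Since $|x(t)-x(c)|\le r_{M+1}$, condition (8) with $j=M$ gives $|v(x(t))-V(c)|\le3h^{1+1/M}$.

Decrease $h_0$ so that $3Lh_0^{1/M}\le1/M$. Then (7) gives, for all $z\in\partial F(x(t))$,
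$$\langle V(c),z\rangle\ge F(x(t))-\frac2M\big(|F(x(t))|+h\big).$$
This holds for both endpoints of the cell, hence for the convex combination $V(t)$. Since $2/M\le\eta$, (9) follows.

*Step 4: proof of (10).* In the notation of Step 2, we have $|u_1-u_0|\le\frac{4\kappa}M\rho(c_0,c_1)$ on $Q$. Hence, for consecutive points $t<t'$ of $Q$,
$$|R_j(t')-R_j(t)|\le\frac{4\kappa}M\Big(\rho(t,t')+\frac{t'-t}{c_1-c_0}\,\rho(c_0,c_1)\Big).$$
Dividing by $t'-t$ gives $|\dot R_j|\le\frac{4\kappa}M(P_{j+1}w+P_jw)$, so $\|\dot R_j\|\le\frac{8\kappa}M\|w\|$.

The function $\dot R_j$ is constant on the cells of $\mathcal T_{j+1}$ and has mean zero on those of $\mathcal T_j$. It therefore lies in the range of $P_{j+1}-P_j$, and the functions $\dot R_j$ are mutually orthogonal. Thus
$$\Big\|\dot V_0+\sum_{j=0}^M\dot R_j\Big\|\le\frac{2+8\kappa\sqrt{M+1}}M\,\|w\|\le\frac\eta2\|w\|. \tag{15}$$

By (14), the remaining part of $\dot V$ is $\sum_{j=0}^Ms_j(P_{j+1}-P_j)\dot x$. Let $l\in\{1,\dots,M+1\}$ be the least index with $s_l>1/\gamma$. We split the sum at $l$ and use orthogonality, together with $s_j\le1$ for $j\le M$:
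$$\Big\|\sum_{j=0}^Ms_j(P_{j+1}-P_j)\dot x\Big\|\le\frac1\gamma\|\dot x\|+\|\dot x-P_l\dot x\|. \tag{16}$$
The cells of $\mathcal T_l$ have duration at most $r_l/\sqrt h$. The Poincaré inequality on each cell and (6) give
$$\|\dot x-P_l\dot x\|\le r_lh^{-1/2}\|\ddot x\|\le C_0h^{s_l-1/\gamma}\|w\|.$$
After decreasing $h_0$ again, this is at most $\frac\eta2\|w\|$. With (15) and (16), this proves (10). ∎

We return to the solution of (1), and put
$$\sigma:=\frac{2b\gamma}{\gamma+2}=\frac b{\frac1\gamma+\frac12}.$$

**Lemma 6.** *Let $0<p<\sigma$. There are $q>1$ and a modulus $\tilde\omega$ on some $(0,h_0]$ such that, whenever $0<W(T)\le h_0$,*
$$T\sqrt{W(T)}\ge\tilde\omega(W(T))\quad\Longrightarrow\quad W(qT)\le q^{-p}\,W(T).$$

*Proof.* For $\eta\in(0,\frac12)$ let $c_\eta=(1+\eta)\big(\frac1\sigma+\frac{8\eta}b\big)$. The left side of
$$\frac{c_\eta+8\eta^2}{c_\eta+\eta(1-\eta)}\le(1+\eta)^{-p} \tag{17}$$
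equals $1-\sigma\eta+O(\eta^2)$, so we can fix $\eta$ such that (17) holds. Take $\omega$ from Proposition 3, with the constant $C_0$ of Lemma 2. Set $q=1+\eta$ and $\tilde\omega=\eta^{-1}(\eta^{-2}+b)\,\omega$.

Let $T$ satisfy the hypothesis, and put $h=W(T)$, $h'=W(qT)$ and $I=[T,qT]$. Then $\sqrt h\,|I|\ge\omega(h)\ge\sqrt h$, so $|I|\ge1$ and (6) holds. On $I$ we have $0\le W\le h$, hence $x(I)\subset K_h$ and $|F(x)|+h\le2w^2$. Let $V$ be given by Proposition 3.

Let $\varphi:I\to[0,1]$ be Lipschitz and vanish at both ends of $I$. Multiplying (1) by $\varphi V$ and integrating by parts gives
$$\int_I\varphi\langle V,z\rangle=\int_I\varphi\langle\dot V,\dot x\rangle+\int_I\Big(\varphi'-\frac bt\varphi\Big)\langle V,\dot x\rangle .$$
We apply (9) on the left and (10) on the right, and add $\frac12\int_I\varphi|\dot x|^2$ to both sides. This yields
$$\int_I\varphi W\le\Big(\frac1\gamma+\frac12\Big)\|\dot x\|^2+3\eta\|w\|^2+\omega(h)\int_I\Big|\varphi'-\frac bt\varphi\Big|\,|\dot x|. \tag{18}$$

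Take $\varphi$ affine on the two end pieces of $I$ of length $\eta^2T$, and equal to $1$ between them. Then
$$\omega(h)\Big|\varphi'-\frac bt\varphi\Big|\le\frac{(\eta^{-2}+b)\,\omega(h)}T\le\eta\sqrt h,$$
so the last term of (18) is at most $\eta\|w\|^2$. By (5) and the definition of $w$, we also have
$$\int_I\varphi W\ge\eta(1-\eta)Th',\qquad\|\dot x\|^2\le\frac{qT}b(h-h'),\qquad\|w\|^2\le2\|\dot x\|^2+2\eta Th .$$
Inserting these bounds in (18) and dividing by $T$, we obtain
$$\eta(1-\eta)h'\le c_\eta(h-h')+8\eta^2h .$$
By (17), $h'\le q^{-p}h$. ∎

## 3 Proof of Theorems 1 and 2

Lemma 1 provides $x^*$. If $W$ vanishes at some time, then by (5) $x$ is eventually equal to $x^*$, and there is nothing to prove. So assume that $W>0$. Notice that $b\le1+\frac2\gamma$ if and only if $\sigma\le2$.

Given $p\in(0,\sigma)$, take $q$, $\tilde\omega$ and $h_0$ from Lemma 6. Choose $T_0$ with $W(T_0)\le h_0$, and put
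$$T_k=q^kT_0,\qquad W_k=W(T_k),\qquad a_k=T_k\sqrt{W_k},\qquad B=\{k:a_k<\tilde\omega(W_k)\}.$$
We have $W_{k+1}\le W_k$ for all $k$, and $W_{k+1}\le q^{-p}W_k$ for $k\notin B$.

**First point: $\sigma\le2$.** If $k\notin B$, then $T_{k+1}^pW_{k+1}\le T_k^pW_k$. If $k\in B$, then, since $p<2$,
$$T_{k+1}^pW_{k+1}\le q^p\,T_k^{p-2}a_k^2\le q^p\,T_0^{p-2}\,\tilde\omega(h_0)^2 .$$
So the sequence $T_k^pW_k$ is bounded. As $W$ is nonincreasing, $W(t)=O(t^{-p})$, and this holds for every $p\in(0,\sigma)$.

**Second point: $\sigma>2$.** Choose $p\in(2,\sigma)$. We first show that $\sum_{k\in B}a_k<+\infty$. For $i\ge0$ let
$$B_i=\{k\in B:2^{-i-1}h_0<W_k\le2^{-i}h_0\}.$$
This set is finite because $W_k\to0$. If it is nonempty and $l$ is its largest element, then $a_k\le\sqrt2\,q^{k-l}a_l$ for $k\in B_i$, and $a_l\le\tilde\omega(2^{-i}h_0)$. Hence
$$\sum_{k\in B}a_k\le\frac{\sqrt2\,q}{q-1}\sum_{i\ge0}\tilde\omega(2^{-i}h_0)<+\infty .$$

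For every $k$ we have
$$a_{k+1}\le q^{1-p/2}a_k+q\,a_k\mathbf 1_B(k),$$
and $q^{1-p/2}<1$. Summing these inequalities shows that $\sum_ka_k<+\infty$. In particular $a_k\to0$, so $W(t)=o(t^{-2})$.

Finally, (5) and the Cauchy–Schwarz inequality give
$$\int_{T_k}^{T_{k+1}}|\dot x|\le\sqrt{T_{k+1}}\,\Big(\frac{T_{k+1}W_k}b\Big)^{1/2}=\frac{q\,a_k}{\sqrt b}.$$
So $x$ has finite length, and it converges to its cluster point $x^*$. ∎

**Remark 1 (optimality).** Let $F(x)=|x|^\gamma$ on $\mathbb R$, which is tame, and let $b\le1+\frac2\gamma$. There are solutions with $\limsup t^\sigma F(x(t))>0$, by [20, Proposition 1] for $\gamma=1$ and by [5, Proposition 4.3] for $\gamma\in(1,2]$. So the exponent $\sigma$ cannot be increased.

For these solutions $|\dot x|\le\sqrt{2W}$, and integrating (5) from $T$ to $+\infty$ gives
$$T\sqrt{W(T)}\le\sqrt2\,b\int_T^\infty|\dot x| .$$
The left side does not tend to $0$, since $\sigma\le2$. Hence both the rate $o(t^{-2})$ and finite length fail at and below the threshold.

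**Remark 2.** We have not determined whether $\varepsilon$ can be taken equal to $0$ in Theorem 1, nor whether all its bounded solutions converge when $b=3$. Our results concern the continuous dynamics only.

## 4 Proof of Propositions 1 and 2

*Proof of Proposition 1.* We use a spiral, as in the classical nonconvergent gradient flows [17]. Let $\alpha=\delta/2\in(0,1)$, and for $t\ge t_0$ put
$$x(t)=(1+t^{-\alpha})\big(\cos t^{1-\alpha},\,\sin t^{1-\alpha}\big),$$
$$z(t)=-\ddot x(t)-\frac bt\dot x(t),\qquad f(t)=\int_t^\infty\frac bs|\dot x(s)|^2\,ds-\frac12|\dot x(t)|^2 .$$
Then $z(t)\to0$ and $f'=\langle z,\dot x\rangle$. From
$$|\dot x|^2=\alpha^2t^{-2\alpha-2}+(1-\alpha)^2t^{-2\alpha}(1+t^{-\alpha})^2$$
we get $f(t)\sim(1-\alpha)^2\big(\frac b\delta-\frac12\big)t^{-\delta}$ and $f'(t)=O(t^{-2\alpha-1})$. Hence $f(t)=\psi(|x(t)|-1)$, where $\psi$ is $C^1$ on $[0,t_0^{-\alpha}]$ and $\psi(0)=\psi'(0)=0$.

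Let $\Sigma$ be the compact union of the spiral and the unit circle. Define continuous functions $F_0$ and $Z$ on $\Sigma$ by $(F_0,Z)=(f(t),z(t))$ at $x(t)$, and $(F_0,Z)=(0,0)$ on the circle. We claim that
$$F_0(y')-F_0(y)-\langle Z(y),y'-y\rangle=o(|y'-y|)$$
as $y,y'\in\Sigma$ tend to a common point.

At a point of the circle, this follows from $F_0(y)=\psi(|y|-1)$, $\psi'(0)=0$ and $Z(y)\to0$. Near a point of the spiral, $\Sigma$ is a single regular arc, because $|x(t)|$ has negative derivative. There the claim follows from $f'=\langle z,\dot x\rangle$.

By compactness the estimate is uniform on $\Sigma$. Whitney's extension theorem [19] then gives $F\in C^1(\mathbb R^2)$ with $F=F_0$ and $\nabla F=Z$ on $\Sigma$. The curve $x$ solves (1) for this $F$ and has the stated properties. ∎

*Proof of Proposition 2.* The proof of Lemma 1 applies, with $W'=-\beta|\dot x|^2$. It gives a critical cluster point $x^*$ with $W\to0$, and a bound $|\ddot x|\le C_0$. Since $w\ge\sqrt h$, (6) holds with $\gamma=1$ on every interval. We may assume that $F(x^*)=0$ and $W>0$. Take $\omega$ from Proposition 3 with $\gamma=1$ and $\eta=1/48$.

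For $h=2^{-i}h_0$ with $i$ large, let $I$ be the interval between the first times at which $W=h$ and $W=h/2$, and let $\ell=\int_I|\dot x|$. Then
$$\|\dot x\|^2=\frac h{2\beta},\qquad 2\beta\ell^2\le h|I|.$$
If $\sqrt h\,|I|<\omega(h)$, then $2\beta\ell^2\le\sqrt h\,\omega(h)\le\omega(h)^2$.

Otherwise $|I|\ge1$, Proposition 3 applies, and (18) holds with $\beta$ in place of $b/t$. Take $\varphi$ affine on the first and last quarters of $I$, and equal to $1$ between them. Since $W\ge h/2$ on $I$,
$$\frac38h|I|\le\frac32\|\dot x\|^2+\frac18\big(\|\dot x\|^2+h|I|\big)+(4+\beta)\,\omega(h)\,\ell .$$
Using $h\le\omega(h)^2$, we deduce that
$$\frac\beta2\ell^2\le\frac14h|I|\le\frac{\omega(h)^2}\beta+(4+\beta)\,\omega(h)\,\ell .$$

In both cases $\ell\le C\omega(h)$, where $C$ depends only on $\beta$. Summing over $i$ shows that $x$ has finite length, so it converges to $x^*$. ∎
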